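# Mean-field limits for Consensus-Based Optimization and Sampling without growth conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gerber, Hoffmann and Vaes proved that Consensus-Based Optimization (CBO) and Consensus-Based Sampling (CBS) converge to their mean-field limits at the Monte Carlo rate. They require an objective that is bounded, or that lies at infinity between two multiples of one power of $|x|$. We remove this growth condition for CBS and for CBO with isotropic or anisotropic noise of any positive intensity. The mean-field equations are globally well posed, and the pathwise error is exactly of order $J^{-1/2}$ in the number $J$ of particles on every finite time interval. For objectives growing at least like a positive power, the $L^p$ estimate needs only one initial moment of order greater than $p$. The main ingredient is a polynomial lower bound on the denominator of the weighted mean, which is produced by the noise. Without noise, we show that any gap between the lower and upper growth exponents permits blow-up in finite time.

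**Keywords.** Mean-field limits, Consensus-Based Optimization, Consensus-Based Sampling, coupling methods, blow-up.

**MSC codes.** 35Q93, 65C35, 60H10, 35B44.

## 1 Introduction

Consensus-based methods minimize a function $f\colon\mathbf R^d\to\mathbf R$, or sample approximately from $e^{-f}$, using only evaluations of $f$ along a system of interacting particles. Much of their theory concerns the limit of infinitely many particles. This paper asks which assumptions on the behavior of $f$ at infinity are needed to justify that limit.

We recall the two methods in Sections 1.1 and 1.2, review earlier work in Section 1.3, and describe our results in Section 1.4.

### 1.1 Consensus-Based Optimization (CBO)

Throughout, $f$ is locally Lipschitz and bounded from below, and $\beta>0$. Set
$$
w=e^{-\beta(f-\inf f)}\in(0,1],\qquad \mathcal M_\beta(\mu)=\frac{\mu[xw]}{\mu[w]},\qquad \mathcal C_\beta(\mu)=\frac{\mu[(x\otimes x)w]}{\mu[w]}-\mathcal M_\beta(\mu)\otimes\mathcal M_\beta(\mu).
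$$
We consider the system
$$
dX^j_t=-\bigl(X^j_t-\mathcal M_\beta(\mu^J_t)\bigr)\,dt+\sigma(X^j_t,\mu^J_t)\,dW^j_t,\qquad \mu^J_t=\frac1J\sum_{j=1}^J\delta_{X^j_t}. \tag{1.1}
$$
The $W^j$ are independent Brownian motions, and the $X_0^j$ are i.i.d. with law $\rho_0$ and independent of them. The associated mean-field equation is
$$
d\overline X_t=-\bigl(\overline X_t-\mathcal M_\beta(\rho_t)\bigr)\,dt+\sigma(\overline X_t,\rho_t)\,dW_t,\qquad \rho_t=\operatorname{Law}(\overline X_t). \tag{1.2}
$$
CBO [18] corresponds to $\sigma(x,\mu)=S(x-\mathcal M_\beta(\mu))$, where $S\colon\mathbf R^d\to\mathbf R^{d\times d}$ is globally Lipschitz. The standard choices are the isotropic noise $S(z)=\sqrt{2\theta}\,|z|I_d$ and the anisotropic noise $S(z)=\sqrt{2\theta}\operatorname{diag}(z)$ of [5].

### 1.2 Consensus-Based Sampling (CBS)

CBS [4] corresponds to $\sigma(x,\mu)=\sqrt{2\lambda^{-1}\mathcal C_\beta(\mu)}$ with $\lambda>0$. For both methods, (1.1) has a unique global strong solution whenever $f$ is locally Lipschitz, for any initial condition independent of the Brownian motions [9, Theorem 2.2].

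### 1.3 Propagation of chaos

Following [9], write $f\in\mathcal A(s,\ell,u)$, where $s\ge0$ and $0\le\ell\le u$, if there are positive constants such that
$$
|f(x)-f(y)|\le L(1+|x|+|y|)^s|x-y|, \tag{H1}
$$
$$
c|x|^\ell-C\le f(x)-\inf f\le C(1+|x|^u). \tag{H2}
$$

- Well-posedness of mean-field CBO was established in [3] for bounded or quadratically growing $f$. Convergence without a rate was proved in [14, 16], and with a slow rate for a variant in [15]. The rate $J^{-1/2}$ on an event of large probability was obtained in [7].

- The closest work is that of Gerber, Hoffmann and Vaes [9, Theorems 2.6 and 2.10]. They prove the pathwise rate $J^{-1/2}$ in every $L^p$ when $f\in\mathcal A(s,\ell,\ell)$ and $\rho_0$ has all moments, with a nondegenerate covariance in the case of CBS. In [9, Section 5.2] they outline an argument for $u>\ell>0$, valid only until their moment bounds become singular. They leave aside the case $u>\ell=0$.

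- Uniform-in-time estimates are known for bounded Lipschitz $f$ and small noise [8]. They are also known for dynamics modified by a rescaling [13], a cut-off [2], or the addition of a positive constant to $w$ [6]. Further variants are treated in [10].

- A truncation approach to well-posedness is given in [1]. Maximal solutions of McKean–Vlasov equations, with an application to CBO, are studied in [12].

The restriction $\ell=u$ excludes common examples. The Rosenbrock function $(1-x_1)^2+100(x_2-x_1^2)^2$ grows linearly along its valley and quartically along the $x_1$-axis. The least-squares loss $(x_1x_2-1)^2$ is neither bounded nor coercive. To our knowledge, no earlier result gives the estimate of [9] for these functions on arbitrary time intervals.

### 1.4 Our contributions

- We prove global well-posedness and the rate $J^{-1/2}$ **without (H2)**, for CBS and for CBO with either standard noise. Every polynomial bounded from below is covered. For CBS, the initial covariance may be degenerate.

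- When $\ell>0$, we obtain this rate in $L^p$ from $q>p$ initial moments. For CBO, [9, Remark 2.7] requires $q\ge\max\{6,p^2+p\}$.

- We prove a matching lower bound whenever $\rho_0$ is not a Dirac mass.

- For every $\ell<u$ and $d\ge2$, we construct $f\in\mathcal A(s,\ell,u)$ for which noise-free CBO has no mean-field limit on a prescribed time interval. Thus $\ell=u$ is the optimal condition if all Lipschitz $S$ are allowed, as they are in [9].

Section 2 states the results and proves the mean-field limit and the counterexample. Section 3 contains the auxiliary estimates, Section 4 proves well-posedness, and Section 5 discusses limitations.

### 1.5 Notation

We write $|\cdot|$ for Euclidean and Frobenius norms, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\|V\|_p=(\mathbf E|V|^p)^{1/p}$. The local Lipschitz constant of $w$ at $x$ is denoted by $|\nabla w|(x)$. Constants $c,C$ may change between lines and never depend on $J$.

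For a solution of (1.2), set
$$
m_t=\mathcal M_\beta(\rho_t),\qquad \Gamma_t=\mathcal C_\beta(\rho_t),\qquad Z_t=\rho_t[w],\qquad \mathbf E^w_t[V]=Z_t^{-1}\mathbf E[V w(\overline X_t)].
$$
Since $w\le1$, Jensen's inequality gives
$$
\bigl(\mathbf E^w_t|V|^r\bigr)^{1/r}\le Z_t^{-1/p}\|V\|_p,\qquad 0<r\le p. \tag{1.3}
$$

## 2 Main results

### 2.1 Main assumptions

**Assumption 1.** One of the following holds.

- **(A)** $|\nabla w|(x)\le L\langle x\rangle^s$ for some $L,s\ge0$, and $\rho_0$ has moments of all orders. In this case we set $q=\infty$.
- **(B)** $\langle x\rangle^n(w+|\nabla w|)$ is bounded for every $n$, and $\rho_0$ has a finite moment of order $q\in(0,\infty)$.

Hypothesis (H1) alone implies the condition on $w$ in (A). Together with the lower bound in (H2) for some $\ell>0$, it implies the condition on $w$ in (B). Functions that violate (H1), such as $e^{x_1}+|x|^2$, are also admitted.

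The next assumption is used only for global existence in the case of CBO.

**Assumption 2.** There are $\nu>0$ and a splitting $\mathbf R^d=\mathbf R^{d_1}\times\dots\times\mathbf R^{d_k}$ such that $S(z)=\operatorname{diag}(S_1(z_1),\dots,S_k(z_k))$ and
$$
S_i(z_i)S_i(z_i)^{\mathsf T}\succcurlyeq\nu\bigl(|z_i|^2+|S_i(z_i)|^2\bigr)I_{d_i}\qquad\text{for all }i,\ z_i.
$$

For every $\theta>0$, isotropic noise satisfies this with $k=1$, and anisotropic noise with $k=d$.

### 2.2 Well-posedness for CBO and CBS

A *solution* of (1.2) on $[0,T)$ is a continuous adapted process satisfying the equation, for which $m_t$, and also $\Gamma_t$ in the case of CBS, are well defined and locally bounded.

**Theorem 2.1 (Existence and uniqueness).** *Under Assumption 1, there are $T_*\in(0,\infty]$ and a strong solution of (1.2) on $[0,T_*)$, of which every solution with the same initial value and Brownian motion is a restriction. The time $T_*$ and the laws $\rho_t$ depend on the initial value only through $\rho_0$. Moreover:*

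1. *For CBS, $T_*=\infty$.*
2. *For CBO under Assumption 2, $T_*=\infty$.*
3. *For CBO with any Lipschitz $S$, if $T_*<\infty$ then $m$ is unbounded on $[0,T_*)$.*

### 2.3 Quantitative mean-field limit for CBO and CBS

We use the synchronous coupling [19]. Let $\overline X^j$ solve (1.2) with initial value $X^j_0$ and Brownian motion $W^j$, and let $\overline\mu^J_t$ be the empirical measure of $\overline X^1_t,\dots,\overline X^J_t$.

**Theorem 2.2 (Mean-field limit).** *Consider CBO or CBS under Assumption 1. Let $0<T<T_*$ and $0<p<q$. Then there is $C$ such that, for all $J\ge1$ and $j\le J$,*
$$
\Bigl(\mathbf E\sup_{t\le T}|X^j_t-\overline X^j_t|^p\Bigr)^{1/p}\le CJ^{-1/2}. \tag{2.1}
$$
*If $\rho_0$ is not a Dirac mass, the left-hand side is at least $cJ^{-1/2}$ for some $c>0$ and all large $J$.*

*In particular, these statements hold for every $T>0$ for CBS and for CBO with isotropic or anisotropic noise.*

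**Remark 2.3.** Suppose that $f\in\mathcal A(s,\ell,\ell)$ and that $\rho_0$ has all moments. Then mean-field CBO has a global solution for every Lipschitz $S$ [9, Theorem 2.3]. Hence Theorem 2.2 contains both main theorems of [9].

For CBS, Lemma 3.4 reduces everything to the case where $\rho_0$ is not carried by a hyperplane, which we assume from now on.

Both dynamics depend on the measure only through its integral against
$$
g(x)=w(x)\,(1,\ x,\ x\otimes x).
$$
Let $\mathcal U$ be the open set of triples $y=(z,v,V)$ with $z>0$ and $V$ symmetric. For CBS, require also that $V/z-v\otimes v/z^2\succ0$. Write the drift and diffusion coefficients as $b(x,y)$ and $\sigma(x,y)$, where $y=\mu[g]$. The map $y\mapsto v/z$ and the square root on positive definite matrices are smooth. Consequently,
$$
b\text{ and }\sigma\text{ are Lipschitz on }\mathbf R^d\times\mathcal K\text{ for every compact }\mathcal K\subset\mathcal U. \tag{2.2}
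$$

The proof uses the following results from Section 3.

**(a) Stability** (Lemmas 3.1 and 3.4). There are $\kappa\ge0$ and $L$ such that
$$
|g(x)|\le L\langle x\rangle^\kappa,\qquad |g(x)-g(x')|\le L(\langle x\rangle+\langle x'\rangle)^{\kappa-1}|x-x'|. \tag{2.3}
$$
The variable $\sup_{t\le T}\langle\overline X_t\rangle^\kappa$ has all moments, and $y_t:=\rho_t[g]$ is a continuous path in $\mathcal U$.

**(b) Moment estimate** (Lemma 3.2). For finite $r\le q$, the quantity $\mathbf E\sup_{t\le T}|X^j_t|^r$ grows at most polynomially in $J$.

**(c) Sampling error** (Lemma 3.3). The variable $\eta:=\sup_{t\le T}|\overline\mu^J_t[g]-y_t|$ satisfies $\|\eta\|_n\le C_nJ^{-1/2}$ for every $n$.

Localization by stopping times goes back to [11] and was used for consensus dynamics in [15, 9]. The idea of bounding the exit probability through the stopped estimate is taken from [9, Section 5.2] and [20]. Those two works rely on moment bounds that are uniform in $J$. We use the weaker bound (b), which holds for every objective.

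*Proof of Theorem 2.2.* Choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhood $\mathcal K$ of $\{y_t:t\le T\}$ lies in $\mathcal U$. Set $Y_t=\mu^J_t[g]$ and
$$
D_t^2=\frac1J\sum_j|X^j_t-\overline X^j_t|^2,\qquad H_t^2=\frac1J\sum_j\bigl(\langle X^j_t\rangle+\langle\overline X^j_t\rangle\bigr)^{2\kappa},\qquad \xi_j=\sup_{t\le T}\langle\overline X^j_t\rangle^{2\kappa}.
$$
By (2.3) and the Cauchy–Schwarz inequality,
$$
|Y_t-\overline\mu^J_t[g]|\le LH_tD_t,\qquad |Y_t-y_t|\le LH_tD_t+\eta. \tag{2.4}
$$
Since $\xi_j\ge1$, there is $C_0=C_0(\kappa)$ such that
$$
H_t^2\le\frac{C_0}J\sum_j\bigl(\xi_j+|X^j_t-\overline X^j_t|^{2\kappa+2}\bigr). \tag{2.5}
$$
Let $R^2=C_0(\mathbf E\xi_1+2)$ and, with $\inf\emptyset=\infty$, define
$$
\tau=\inf\{t\in[0,T]:|Y_t-y_t|\ge\varepsilon\text{ or }H_t\ge R\},\qquad \Delta^j_t=X^j_{t\wedge\tau}-\overline X^j_{t\wedge\tau}.
$$

**Bounding the stopped error.** Let $n\ge2$ and $e(t)=\mathbf E\sup_{s\le t}|\Delta^j_s|^n$. By exchangeability, $e$ does not depend on $j$.

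Before $\tau$, (2.2) bounds the coefficients of $\Delta^j$ by $C(|\Delta^j_s|+|Y_s-y_s|)$. As $|Y_s-y_s|\le\varepsilon$ there, $e(T)$ is finite. The Burkholder–Davis–Gundy inequality, (2.4), Jensen's inequality and (c) give
$$
e(t)\le C\int_0^t\mathbf E\bigl[\mathbf 1_{s<\tau}\bigl(|\Delta^j_s|^n+D_s^n+\eta^n\bigr)\bigr]ds\le C\int_0^te(s)\,ds+CJ^{-n/2}.
$$
By Grönwall's lemma,
$$
\mathbf E\sup_{t\le T}|\Delta^j_t|^n\le C_nJ^{-n/2}\qquad\text{for every }n>0. \tag{2.6}
$$

**Bounding the exit probability.** On $\{\tau\le T\}$, either $H_\tau\ge R$, or $H_\tau<R$ and $|Y_\tau-y_\tau|\ge\varepsilon$. By (2.4) and (2.5), at least one of the following then holds:
$$
\frac1J\sum_j\xi_j\ge\mathbf E\xi_1+1,\qquad \frac1J\sum_j|\Delta^j_T|^{2\kappa+2}\ge1,\qquad \frac1J\sum_j|\Delta^j_T|^2\ge\frac{\varepsilon^2}{4L^2R^2},\qquad \eta\ge\frac\varepsilon2.
$$
We apply Markov's inequality with arbitrarily high moments to each event. For the first we use (a) and the Marcinkiewicz–Zygmund inequality, for the next two (2.6), and for the last (c). This yields
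$$
\mathbf P(\tau\le T)\le C_nJ^{-n}\qquad\text{for every }n. \tag{2.7}
$$

**Conclusion of the upper bound.** Take a finite $r$ with $p<r\le q$. By Hölder's inequality,
$$
\mathbf E\sup_{t\le T}|X^j_t-\overline X^j_t|^p\le\mathbf E\sup_{t\le T}|\Delta^j_t|^p+\Bigl(\mathbf E\sup_{t\le T}\bigl(|X^j_t|+|\overline X^j_t|\bigr)^r\Bigr)^{p/r}\,\mathbf P(\tau\le T)^{1-p/r}.
$$
The $r$-th moment grows at most polynomially in $J$, by (b) and the standard estimate (3.1) for $\overline X^j$. Thus (2.6) and (2.7) imply (2.1).

**The lower bound.** Suppose that the left-hand side of (2.1) is $o(J^{-1/2})$ along a subsequence. Along it, $\sqrt J\sup_t|\Delta^j_t|$ tends to zero in probability, and hence in $L^2$ by (2.6).

Average the equations for the $\Delta^j$ over $j$. Their martingale parts are orthogonal and have $L^2$ norm $O(J^{-1/2})$, so the average of these parts has norm $O(J^{-1})$. It follows that, for each $t\le T$,
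$$
\sqrt J\int_0^{t\wedge\tau}\bigl(\mathcal M_\beta(\mu^J_s)-m_s\bigr)\,ds\to0\qquad\text{in }L^2.
$$
For $s<\tau$, a Taylor expansion of $v/z$ at $y_s$ and (2.4) give
$$
\mathcal M_\beta(\mu^J_s)-m_s=\frac1J\sum_j\frac{w(\overline X^j_s)(\overline X^j_s-m_s)}{Z_s}+O(D_s+D_s^2+\eta^2).
$$
Set $V^j_t=\int_0^tZ_s^{-1}w(\overline X^j_s)(\overline X^j_s-m_s)\,ds$. Using (c) and (2.7), we obtain $J^{-1/2}\sum_jV^j_t\to0$ in probability along the subsequence.

The $V^j_t$ are i.i.d., centered and square integrable. The central limit theorem therefore forces $V^1_t=0$ almost surely, for every $t\le T$. Differentiating at $t=0$ gives $X^1_0=m_0$ almost surely, so $\rho_0$ is a Dirac mass. ∎

### 2.4 Failure of the mean-field limit without noise

**Theorem 2.4 (Blow-up).** *Let $d\ge2$, $0\le\ell<u$ and $T_0>0$, and consider CBO with $S=0$. There are $s\ge0$, $f\in\mathcal A(s,\ell,u)$ and $\rho_0$ with moments of all orders such that $T_*<T_0$. Moreover, $\sup_{t\le T_0}|X^1_t|\to\infty$ in probability as $J\to\infty$.*

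*Proof.* Choose $k>1$ and $\delta>0$ with $k\ell<u$ and $k\delta<u$. Let $\chi(r)=\min\{1,(2-r)_+\}$ and
$$
h(x)=\bigl\langle x_1-|x_2|\bigr\rangle,\qquad f(x)=\langle x\rangle^\ell+h(x)^u\,\chi\bigl(|x_2|/h(x)^k\bigr).
$$
The local Lipschitz constant of $f$ grows polynomially, and $\langle x\rangle^\ell\le f\le C\langle x\rangle^u$. Hence $f\in\mathcal A(s,\ell,u)$ for some $s$.

Let $\zeta$ be a symmetric real random variable with $\mathbf P(|\zeta|>r)=e^{-r^\delta}$. Let $\rho_0$ be the law of $(A+|\zeta|)e_1+\zeta e_2$, where $A\ge1$ will be chosen large.

Reflection of any coordinate other than the first preserves $f$ and $\rho_0$. By uniqueness, $m_t$ is parallel to $e_1$. Writing $r_t=e^{-t}|\zeta|$, we therefore have
$$
\overline X_t=(a_t+r_t)e_1+e^{-t}\zeta e_2,\qquad a_0=A,\qquad a_t'=\mathbf E^w_t[r_t]\ge0,
$$
with $a_t$ deterministic. In particular, $h(\overline X_t)=\langle a_t\rangle=:h_t$ is deterministic.

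Let $t<T_*\wedge T_0$. On $\{r_t\le h_t^k\}$ we have $f(\overline X_t)\ge h_t^u$. On $\{2h_t^k\le r_t\le3h_t^k\}$ we have $f(\overline X_t)\le Ch_t^{k\ell}$, and this event has probability at least $c\exp(-Ch_t^{k\delta})$. The constants do not depend on $A$. Hence
$$
\mathbf E^w_t\bigl[\mathbf 1_{r_t\le h_t^k}\bigr]\le C\exp\bigl(-\beta h_t^u+Ch_t^{k\ell}+Ch_t^{k\delta}\bigr).
$$
Since $h_t\ge A$, the right-hand side is at most $1/2$ when $A$ is large. Then $a_t'\ge a_t^k/2$, which forces $T_*\wedge T_0\le2A^{1-k}/(k-1)$. For large $A$, this gives $T_*<T_0$.

If $a_t$ were bounded on $[0,T_*)$, then $Z_t$ would be bounded from below and $m_t$ would be bounded, contrary to Theorem 2.1(3). Thus $|\overline X_t|\ge a_t\uparrow\infty$ as $t\uparrow T_*$. Applying Theorem 2.2 with $T$ close to $T_*$ proves the last assertion. ∎

## 3 Auxiliary results

Sections 3.1–3.3 prove statements (a)–(c), and Section 3.4 treats degenerate initial laws for CBS. Section 3.5 contains the lower bounds on $Z_t$ that replace (H2). Assumption 1 is in force throughout.

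### 3.1 Stability estimates for the weighted moments

Let $X$ be an Itô process on $[0,T]$ whose drift and diffusion coefficients are bounded by $\Lambda\langle X_t\rangle$. The Burkholder–Davis–Gundy and Grönwall inequalities give, for $p>0$ and $s\le t\le T$,
$$
\mathbf E\Bigl[\sup_{s\le r\le T}\langle X_r\rangle^p\Bigm|\mathcal F_s\Bigr]\le C\langle X_s\rangle^p,\qquad \mathbf E\bigl[|X_t-X_s|^p\bigm|\mathcal F_s\bigr]\le C\langle X_s\rangle^p|t-s|^{p/2}, \tag{3.1}
$$
with $C=C(p,T,\Lambda)$. This applies to any solution of (1.2) on a compact time interval.

**Lemma 3.1.** *The bounds (2.3) hold with $\kappa=s+3$ in case (A) and with $\kappa=0$ in case (B). If $X$ is as above and $X_0\sim\rho_0$, then for every $p\ge2$ and $r,t\le T$,*
$$
\Bigl\|\sup_{[0,T]}\langle X\rangle^\kappa\Bigr\|_p\le C,\qquad \|g(X_t)-g(X_r)\|_p\le C|t-r|^{1/2}.
$$
*The constant depends on the process only through $\Lambda$.*

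*Proof.* In case (A), $|\nabla g|\le C\langle x\rangle^{s+2}$, which gives (2.3).

In case (B), both $g$ and $\langle x\rangle|\nabla g|$ are bounded. Suppose that $|x|\ge|x'|$. If $|x-x'|\le\langle x\rangle/2$, then $|\nabla g|\le C/\langle x\rangle$ on the segment joining $x$ and $x'$. Otherwise $|g(x)-g(x')|\le4\sup|g|\,|x-x'|/\langle x\rangle$. This proves (2.3) with $\kappa=0$.

In both cases $\langle X_0\rangle^\kappa$ has all moments, so the first estimate follows from (3.1). For the second, take $r\le t$ and write
$$
|g(X_t)-g(X_r)|\le L\Bigl(2\sup_{[0,T]}\langle X\rangle\Bigr)^\kappa\,\frac{|X_t-X_r|}{\langle X_r\rangle}.
$$
The Cauchy–Schwarz inequality and (3.1) conclude the proof. ∎

In particular, along any solution of (1.2), the functions $y_t$, $Z_t$, $m_t$ and $\Gamma_t$ are continuous, and $Z_t>0$.

### 3.2 Moment estimates for the particle systems

**Lemma 3.2.** *For $T>0$ and finite $r\in(0,q]$, there is $C$ such that*
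$$
\mathbf E\sup_{t\le T}\max_{j\le J}\langle X^j_t\rangle^r\le CJ^C.
$$

*Proof.* The weighted mean lies in the convex hull of the particles, and $\operatorname{tr}\mathcal C_\beta(\mu^J_t)\le\max_k|X^k_t|^2$. The coefficients of each particle are therefore bounded by $C\max_k\langle X^k_t\rangle$.

Set
$$
n=2r+2+\log J,\qquad U=\sum_j\langle x^j\rangle^n,\qquad V=U^{1/n},
$$
so that $\max_j\langle x^j\rangle\le V\le e\max_j\langle x^j\rangle$. By Hölder's inequality, the generator $\mathcal L$ of (1.1) satisfies
$$
\mathcal LU\le Cn^2V^2\sum_j\langle x^j\rangle^{n-2}\le Cn^2J^{2/n}U\le C_1n^2U,
$$
with $C_1$ independent of $n$ and $J$.

Thus $e^{-C_1n^2t}U_t/U_0$ is a nonnegative supermartingale. The maximal inequality gives
$$
\mathbf P\Bigl(\sup_{t\le T}V_t\ge a\,e^{C_1nT}V_0\Bigm|\mathcal F_0\Bigr)\le a^{-n},\qquad a\ge1.
$$
Since $n\ge2r$, integration in $a$ yields
$$
\mathbf E\sup_{t\le T}V_t^r\le2e^{C_1nrT}\,\mathbf EV_0^r\le CJ^{1+C_1rT}\,\mathbf E\langle X^1_0\rangle^r.\qquad∎
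$$

### 3.3 Convergence of weighted moments for i.i.d. samples

**Lemma 3.3.** *For $T<T_*$ and every $p>0$,*
$$
\Bigl\|\sup_{t\le T}|\overline\mu^J_t[g]-y_t|\Bigr\|_p\le CJ^{-1/2}.
$$

*Proof.* We may take $p>2$. The process $\zeta_t=\sqrt J(\overline\mu^J_t[g]-y_t)$ is continuous. The Marcinkiewicz–Zygmund inequality and Lemma 3.1 give $\|\zeta_0\|_p\le C$ and $\|\zeta_t-\zeta_s\|_p\le C|t-s|^{1/2}$, uniformly in $J$. Kolmogorov's continuity criterion then bounds $\|\sup_{t\le T}|\zeta_t|\|_p$ uniformly in $J$. ∎

### 3.4 No collapse in finite time for CBS

Any solution of mean-field CBS has the form
$$
\overline X_t=e^{-t}\overline X_0+a_t+G_t,\qquad a'=m-a,\qquad \Sigma'=-2\Sigma+2\lambda^{-1}\Gamma,\qquad a_0=0,\quad\Sigma_0=0, \tag{3.2}
$$
where $G_t\sim\mathcal N(0,\Sigma_t)$ is independent of $\overline X_0$.

**Lemma 3.4.** *Consider CBS, and let $E$ be the affine hull of the support of $\rho_0$. Then (1.1) and (1.2) are equivalent to the corresponding equations on $E$ for the objective $f|_E$, driven by the projected Brownian motions. If $E=\mathbf R^d$, then $\Gamma_t\succ0$ along every solution.*

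*Proof.* The weighted covariance of a measure carried by $E$ vanishes on vectors normal to $E$. Solutions of the restricted equations therefore solve the original ones. For (1.1), the converse follows from uniqueness.

For (1.2), let $\{x:n\cdot x=c\}$ be a hyperplane containing $E$, and set $v_t=\mathbf E(n\cdot\overline X_t-c)^2$. This quantity is finite by (3.2), and $v_0=0$. We have
$$
(n\cdot m_t-c)^2+n\cdot\Gamma_tn=\mathbf E^w_t(n\cdot\overline X_t-c)^2\le v_t/Z_t.
$$
Itô's formula gives $v'\le Cv$ on compact time intervals, so $v=0$. Hence the solution stays in $E$.

If $E=\mathbf R^d$, independence in (3.2) shows that $\rho_t$ is not carried by a hyperplane. Since $w>0$, neither is $w\rho_t$. ∎

Assumption 1 passes to the restriction, up to an irrelevant constant factor in $w$. If $E$ is a point, all processes are constant. This justifies the reduction made in Section 2.3.

### 3.5 Lower bounds on the total weight

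For CBO, we follow Fornasier, Klock and Riedl [7] in bounding the mass of a ball by means of a compactly supported test function. Their ball is fixed, and their bound decays exponentially in $\sup|m|^2$. We let the radius vary with time, in the spirit of the barriers of Krylov and Safonov [17]. A suitable choice of radius gives a polynomial bound.

**Proposition 3.5 (Mass of a ball for CBO).** *Let Assumption 2 hold and let $T>0$. There are $c,\gamma_0>0$ with the following property. For any $t\le T$, any continuous $m\colon[0,t]\to\mathbf R^d$ and any $x_0\in\mathbf R^d$, the solution of*
$$
dX_s=-(X_s-m_s)\,ds+S(X_s-m_s)\,dW_s,\qquad X_0=x_0,
$$
*satisfies*
$$
\mathbf P\bigl(|X_t-x_0|\le\sqrt d\bigr)\ge c\Bigl(1+\sup_{s\le t}|m_s-x_0|^2\Bigr)^{-\gamma_0}.
$$

*Proof.* The blocks evolve independently, so it suffices to treat a single block and the ball of radius $1$. After a translation, $x_0=0$.

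**Step 1: The test function.** Define
$$
Q_s=e^{-2(t-s)}+\int_s^te^{-2(r-s)}|m_r|^2\,dr,\qquad h(s,x)=1-\frac{|x|^2}{Q_s},\qquad \varphi=h_+^3.
$$
Then $Q_t=1$, $Q'=2Q-|m|^2$, and $e^{-2T}\le Q_s\le1+\sup|m|^2$. In particular,
$$
\int_0^t\frac{|m_s|^2}{Q_s}\,ds=2t+\log Q_0\le2T+\log\bigl(1+\sup|m|^2\bigr). \tag{3.3}
$$

**Step 2: A differential inequality.** Let $\mathcal L_s$ be the generator, and write
$$
z=x-m_s,\qquad a=S(z)S(z)^{\mathsf T},\qquad \zeta^2=\frac{|z|^2+\operatorname{tr}a}{Q_s}.
$$
On $\{h>0\}$ we have $|x|^2<Q$, and so $Q'\ge2Q-2|x|^2-2|z|^2\ge-2|z|^2$. Consequently,
$$
(\partial_s+\mathcal L_s)h=\frac{|x|^2Q'}{Q^2}+\frac{2z\cdot x}Q-\frac{\operatorname{tr}a}Q\ge-2\zeta(1+\zeta).
$$
Assumption 2 gives $\nabla h\cdot a\nabla h\ge4\nu(1-h)\zeta^2$. Hence, on $\{h>0\}$,
$$
(\partial_s+\mathcal L_s)\varphi\ge-6h^2\zeta(1+\zeta)+12\nu h(1-h)\zeta^2.
$$
If $h\ge1/2$, the right-hand side is at least $-12h^3(1+\zeta)^2$. If $h<1/2$, its last term is at least $6\nu h\zeta^2$, while Young's inequality gives
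$$
6h^2\zeta(1+\zeta)\le6\nu h\zeta^2+\frac3{2\nu}h^3(1+\zeta)^2.
$$
In both cases, $(\partial_s+\mathcal L_s)\varphi\ge-C(1+\zeta^2)\varphi$.

Since $S$ is Lipschitz, $\zeta^2\le C(e^{2T}+1+|m_s|^2/Q_s)$ on $\{h>0\}$. On $\{h\le0\}$, the function $\varphi$ vanishes together with the derivatives involved. We conclude that, everywhere,
$$
(\partial_s+\mathcal L_s)\varphi\ge-\bigl(C_T+\gamma_0|m_s|^2/Q_s\bigr)\varphi.
$$

**Step 3: Conclusion.** The function $\varphi$ is $C^{1,2}$ with compact support, and $\varphi(0,0)=1$. By Itô's formula and Grönwall's lemma,
$$
\mathbf P(|X_t|\le1)\ge\mathbf E\varphi(t,X_t)\ge\exp\Bigl(-C_Tt-\gamma_0\int_0^t\frac{|m_s|^2}{Q_s}\,ds\Bigr).
$$
The claim follows from (3.3). ∎

For CBS, the corresponding estimate comes from a monotonicity formula. The Gaussian structure (3.2) on which it rests also underlies the analysis in [4].

**Proposition 3.6 (Monotonicity for CBS).** *Along any solution of mean-field CBS, the function*
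$$
t\mapsto e^{\lambda dt/4}\,Z_t\sqrt{\det\Sigma_t}
$$
*is positive and nondecreasing for $t>0$.*

*Proof.* By Lemma 3.4, $\Gamma_t\succ0$, and so $\Sigma_t\succ0$ for $t>0$. Given $\overline X_0=x_0$, the variable $\overline X_t$ has a Gaussian density $\pi_t$ with covariance $\Sigma_t$ and mean $c_t=e^{-t}x_0+a_t$. The mean satisfies $c'=m-c$.

Put $G=x-c_t$ and $\psi=\Sigma_t^{-1}G$. Using $c'=G-(x-m)$ and (3.2), we find
$$
\begin{aligned}
\partial_t\log\pi_t(x)&=\psi\cdot c'+\tfrac12\psi\cdot\Sigma'\psi-\tfrac12(\log\det\Sigma)'\\
&=\lambda^{-1}\psi\cdot\Gamma\psi-\psi\cdot(x-m)-\tfrac12(\log\det\Sigma)'\\
&\ge-\tfrac\lambda4(x-m)\cdot\Gamma^{-1}(x-m)-\tfrac12(\log\det\Sigma)',
\end{aligned}
$$
where the last line follows by completing the square.

The second line is bounded in modulus by $C(1+|x|^2+|G|^2)$, locally uniformly in $t>0$. Moreover, $\mathbf E[w(\overline X_t)(1+|\overline X_t|^2+|G_t|^2)]$ is locally bounded by Lemma 3.1. Fubini's theorem thus shows that $Z$ is locally absolutely continuous, with $Z'/Z=\mathbf E^w_t[\partial_t\log\pi_t(\overline X_t)]$.

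By definition of the weighted mean and covariance,
$$
\mathbf E^w_t\bigl[(\overline X_t-m_t)\cdot\Gamma_t^{-1}(\overline X_t-m_t)\bigr]=d.
$$
Therefore $(\log Z+\frac12\log\det\Sigma)'\ge-\lambda d/4$ almost everywhere. ∎

## 4 Proof of the well-posedness results

### 4.1 Maximal solutions

This step is a standard fixed-point argument. See [1, 12] for related constructions.

Suppose that a solution is given on $[0,t_0]$, where $t_0=0$ is allowed. Then $y_{t_0}\in\mathcal U$. Choose a closed ball $\mathcal K\subset\mathcal U$ centered at $y_{t_0}$, and let $\delta\le1$.

For a continuous path $\upsilon\colon[t_0,t_0+\delta]\to\mathcal K$, extend the solution by
$$
dX^\upsilon_t=b(X^\upsilon_t,\upsilon_t)\,dt+\sigma(X^\upsilon_t,\upsilon_t)\,dW_t,
$$
and set $\Psi(\upsilon)_t=\mathbf Eg(X^\upsilon_t)$. By (2.2) and Lemma 3.1, $\Psi(\upsilon)$ is continuous and $|\Psi(\upsilon)_t-y_{t_0}|\le C\sqrt\delta$.

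For two such paths, (2.2) and Grönwall's lemma give
$$
\|X^\upsilon_t-X^{\tilde\upsilon}_t\|_2\le C\sqrt\delta\,\sup|\upsilon-\tilde\upsilon|.
$$
By (2.3), Lemma 3.1 and the Cauchy–Schwarz inequality, the same bound holds for $|\Psi(\upsilon)_t-\Psi(\tilde\upsilon)_t|$. For small $\delta$, the map $\Psi$ is thus a contraction of $C([t_0,t_0+\delta],\mathcal K)$, and its fixed point extends the solution.

Any other extension has a continuous path $y_t$. This path stays in $\mathcal K$ for a short time, and so coincides there with the fixed point. We obtain a unique maximal solution on an interval $[0,T_*)$. The construction of $y_t$ involves only laws, so $T_*$ and $\rho_t$ are determined by $\rho_0$.

Suppose that $T_*<\infty$ and that $m$, together with $\Gamma$ for CBS, is bounded on $[0,T_*)$. Then the process extends continuously to $T_*$. By Lemmas 3.1 and 3.4, so does $y_t$, with $y_{T_*}\in\mathcal U$. The construction can be restarted, which contradicts maximality.

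This proves Theorem 2.1(3). To prove (1) and (2), we assume that $T:=T_*<\infty$ and show that these coefficients are bounded.

### 4.2 Global existence for CBO

Let $K_t=2+\sup_{s\le t}|m_s|$, and suppose for contradiction that $K_t\to\infty$ as $t\uparrow T$.

**Step 1: Polynomial lower bound on $Z_t$.** Choose $R_0$ with $\rho_0(|x|\le R_0)\ge1/2$. The function $w$ has a positive minimum on the ball of radius $R_0+\sqrt d$. Proposition 3.5, applied conditionally on $\overline X_0$, gives
$$
Z_t\ge c\bigl(1+(K_t+R_0)^2\bigr)^{-\gamma_0}.
$$
Since $K_t\ge2$, there is $\gamma\ge1$ such that
$$
Z_t\ge K_t^{-\gamma}\qquad\text{for all }t<T. \tag{4.1}
$$

**Step 2: Case (B).** For $n>\gamma$, Jensen's inequality gives
$$
|m_t|^n\le\mathbf E^w_t|\overline X_t|^n\le Z_t^{-1}\sup_x|x|^nw(x)\le CK_t^\gamma.
$$
Hence $(K_t-2)^n\le CK_t^\gamma$, a contradiction.

**Step 3: Case (A).** We apply (1.3) with an exponent of order $\log(1/Z_t)$, for which the factor $Z_t^{-1/p}$ stays bounded.

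Fix $t_0<T$, to be chosen below. For large $K>K_{t_0}$, let $t_K\in(t_0,T)$ be the first time at which $K_t=K$. Then $|m_{t_K}|=K-2$. Set
$$
p=\gamma\log K,\qquad A=\{|\overline X_{t_0}|\le K^{1/4}\},\qquad N_t=\mathbf E\bigl[\langle\overline X_t\rangle^p\mathbf 1_A\bigr].
$$
Since $\overline X_{t_0}$ has all moments, $\mathbf P(A^c)$ decays faster than any power of $K$.

For $t\in[t_0,t_K]$, we have $Z_t\ge K^{-\gamma}$ by (4.1), and so $Z_t^{-1/p}\le e$. Grönwall's lemma also gives $\|\overline X_t\|_2\le CK$, with $C$ independent of $K$. Using (1.3) on $A$ and the Cauchy–Schwarz inequality on $A^c$, we obtain for large $K$
$$
|m_t|\le eN_t^{1/p}+K^\gamma\|\overline X_t\|_2\,\mathbf P(A^c)^{1/2}\le eN_t^{1/p}+1\le5N_t^{1/p}. \tag{4.2}
$$
The last inequality holds because $N_t^{1/p}\ge\mathbf P(A)^{1/p}\ge1/2$.

For $p\ge2$, the generator satisfies
$$
\mathcal L_t\langle x\rangle^p\le Cp^2\bigl(\langle x\rangle^p+|m_t|^2\langle x\rangle^{p-2}\bigr),
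$$
where $C$ depends only on $S$. Since $A\in\mathcal F_{t_0}$, Itô's formula, Hölder's inequality and (4.2) give
$$
N_t'\le Cp^2\bigl(N_t+|m_t|^2N_t^{1-2/p}\bigr)\le C_1p^2N_t\qquad\text{on }[t_0,t_K].
$$
Here $C_1$ again depends only on $S$. As $N_{t_0}^{1/p}\le2K^{1/4}$, we deduce that
$$
K-2=|m_{t_K}|\le10K^{1/4}e^{C_1p(T-t_0)}=10K^{1/4+C_1\gamma(T-t_0)}.
$$
Neither $C_1$ nor $\gamma$ depends on $t_0$. Choosing $t_0$ with $C_1\gamma(T-t_0)\le1/4$ and letting $K\to\infty$ gives a contradiction. ∎

### 4.3 Global existence for CBS

Let $v_t=2+\operatorname{tr}\Sigma_t$. Proposition 3.6 and (3.2) give, for $t\in[T/2,T)$,
$$
Z_t\ge c\,v_t^{-d/2},\qquad v_t'\le2\lambda^{-1}\operatorname{tr}\Gamma_t.
$$
Set $n=d+1$, so that $n\ge2$ and $Z_t^{-2/n}\le Cv_t$.

**Case (B).** Since $|x|^nw$ is bounded,
$$
\operatorname{tr}\Gamma_t+|m_t|^2=\mathbf E^w_t|\overline X_t|^2\le(C/Z_t)^{2/n}\le Cv_t.
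$$
Thus $v'\le Cv$, and $v$, $\Gamma$ and $m$ are all bounded.

**Case (A).** Take $p=2+\log(1/Z_t)$. Then $Z_t^{-2/p}\le e^2$ and $p\le C\log v_t$. The Gaussian vector $G_t$ satisfies $\|G_t\|_p^2\le p\operatorname{tr}\Sigma_t$. By (3.2) and (1.3),
$$
\operatorname{tr}\Gamma_t+|m_t-a_t|^2=\mathbf E^w_t|\overline X_t-a_t|^2\le2Z_t^{-2/n}\|\overline X_0\|_n^2+2Z_t^{-2/p}\|G_t\|_p^2\le Cv_t\log v_t.
$$
Thus $(\log v)'\le C\log v$, and $v$ is bounded on $[T/2,T)$. The same display then bounds $\Gamma$ and $a'=m-a$. Hence $a$ and $m$ are bounded as well.

This completes the proof of Theorem 2.1. ∎

## 5 Extensions and perspectives for future work

The estimates concern finite time intervals, and we have not tracked how the constants depend on $T$, $\beta$ or $d$. They therefore complement the uniform-in-time result of [8] for bounded objectives.

In case (A) we assume all initial moments, as do the main theorems of [9]. We do not recover the slower rates that [9, Remark 2.7] gives for bounded objectives and finitely many moments.

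Finally, Assumption 2 is sufficient for global existence, and Theorem 2.4 shows that it cannot simply be omitted. We do not characterize the maps $S$ that prevent blow-up for every objective. By Theorem 2.2, any further criterion ensuring $T_*=\infty$ under Assumption 1 yields the rate $J^{-1/2}$ on all finite time intervals.
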